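# Uniqueness of the Adversarial Bayes Classifier Is Undecidable in Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, the adversarial Bayes classifiers of a simple distribution can be listed up to degeneracy by an explicit procedure. We show that no such procedure exists in dimension four. There is a single distribution on $\mathbb R^4$, with densities constant on finitely many rational polytopes, for which deciding uniqueness at a given rational $\ell_\infty$ radius is $\Pi^0_2$-complete. This follows from a complete description of where uniqueness can fail: within a fixed interval of radii, the sets arising from such distributions are exactly the effectively $F_\sigma$ sets. In dimension three, uniqueness can already fail at infinitely many isolated radii.

## 1. Introduction

Small perturbations of the input can change the prediction of an accurate classifier. The adversarial classification risk measures this weakness by counting a point as an error whenever some allowed perturbation of it is misclassified. Its minimizers, the *adversarial Bayes classifiers*, are the target of robust learning. Unlike ordinary Bayes classifiers, they cannot be found one point at a time.

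Frank [4] introduced *equivalence up to degeneracy* for these minimizers and gave a procedure that finds all equivalence classes for many one-dimensional distributions. Whether there is only one class matters in training, because it determines whether convex surrogate losses are consistent [5]. These papers leave two questions open. The first asks for a method that computes the equivalence classes in higher dimensions [5, Section 4]. The second asks why, in examples with unequal class weights, uniqueness tends to fail at only a few radii [4, Section 3].

We show that neither the procedure nor this pattern extends to dimension four, even for $\ell_\infty$ perturbations and piecewise constant densities given by exact rational data. No algorithm can tell whether there is more than one equivalence class. The radii at which uniqueness fails can be exactly the rationals in an interval, or a Cantor set, or any other set that meets a necessary computability condition. The minimal adversarial risk, by contrast, can be computed to any precision.

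## 2. Background

### 2.1. Adversarial Bayes classifiers

The measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$ describe the two classes, and $\mathbb P=\mathbb P_0+\mathbb P_1$. A classifier is a Borel set $A$, on which class 1 is predicted. Throughout, norms and distances are $\ell_\infty$, and $|S|$ is the Lebesgue measure of a set $S$.

Let $A^\epsilon$ be the union of the closed $\epsilon$-balls centered in $A$, and let $A^{-\epsilon}=((A^C)^\epsilon)^C$. An adversarial Bayes classifier minimizes
$$R^\epsilon(A)=\mathbb P_1((A^C)^\epsilon)+\mathbb P_0(A^\epsilon).$$
These sets are universally measurable, and minimizers exist; see [4, Sections 2.2 and 5.4].

Say that two points *conflict* if their distance is at most $2\epsilon$. For $X=A^{-\epsilon}$ and $Y=(A^C)^{-\epsilon}$, no point of $X$ conflicts with a point of $Y$, since their midpoint would lie in both $A$ and $A^C$. Moreover,
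$$R^\epsilon(A)=\mathbb P(\mathbb R^d)-\mathbb P_1(X)-\mathbb P_0(Y).\tag{2.1}$$
Conversely, suppose $X$ is open or compact and has no conflict with $Y$. Then $A=X^\epsilon$ is Borel, $A^{-\epsilon}\supset X$, and $(A^C)^{-\epsilon}\supset Y$.

### 2.2. Uniqueness up to degeneracy

Two adversarial Bayes classifiers are *equivalent up to degeneracy* if all Borel sets between their intersection and their union also minimize $R^\epsilon$. *Uniqueness* will always mean that all adversarial Bayes classifiers are equivalent in this sense.

**Theorem 2.1** ([4, Theorem 3.4]). *Let $\mathbb P$ be absolutely continuous and let $\epsilon>0$. Uniqueness holds iff $\mathbb P_0(A^\epsilon)$ has the same value for all adversarial Bayes classifiers $A$.*

The statement in [4] allows $\mathbb P_1((A^C)^\epsilon)$ as an alternative. The two versions agree because these quantities add up to the minimal risk.

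## 3. Main results

### Definitions

Polytopes are bounded and convex.

**Definition 3.1.** A distribution is *polyhedral* if the densities of $\mathbb P_0$ and $\mathbb P_1$ are, almost everywhere, finite rational combinations of indicators of rational polytopes. Let $\mathcal I=[1,1.001]$. We write $\mathcal N(\mathbb P_0,\mathbb P_1)$ for the set of $\epsilon\in\mathcal I$ at which uniqueness fails.

**Definition 3.2.** A subset $E$ of a compact rational interval $I$ is *effectively $F_\sigma$* if $E=\bigcup_{m\ge0}(I\setminus O_m)$, where one algorithm, given $m$, enumerates open rational intervals whose union is $O_m$.

Our distributions are built from systems of inequalities for one unknown function.

**Definition 3.3.** An *affine system* in $\mathbb R^k$ consists of:

- a nonempty finite union $\Omega$ of open rational polytopes with disjoint closures;
- finitely many *moves* $T_i:D_i\to\Omega$, where $D_i\subset\Omega$ is an open rational polytope and $T_i$ is a rational affine map with positive determinant;
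- a rational number $\Lambda\ge1$;
- a finite union $G\subset\mathbb R^k\times\mathbb R$ of open rational polytopes.

A *solution at $\tau$* is a Lipschitz function $u:\mathbb R^k\to[0,\infty)$ such that

- **(S1)** $u=0$ outside $\Omega$;
- **(S2)** $u(t)\le\Lambda u(T_it)$ for all $i$ and all $t\in D_i$;
- **(S3)** $(t,\tau-h)\notin G$ whenever $0<h<u(t)$.

If $u$ is a solution, so is $\theta u$ for $0\le\theta\le1$. The set $\{u>0\}$ is open and is preserved by the moves. Since $G$ is open, every point $t$ of this set satisfies $(t,\tau)\notin G$.

### Theorem statements

In one dimension, the results of [4] have the following consequence.

**Proposition 3.4.** *For a polyhedral distribution on $\mathbb R$, the set $\mathcal N(\mathbb P_0,\mathbb P_1)$ is a finite union of points and intervals, and can be computed from the distribution.*

See Appendix A.1 for a proof. Our main theorem gives the corresponding description from dimension four on.

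**Theorem 3.5.** *Let $d\ge4$. A set $E\subset\mathcal I$ equals $\mathcal N(\mathbb P_0,\mathbb P_1)$ for some polyhedral distribution on $\mathbb R^d$ iff $E$ is effectively $F_\sigma$. The distribution can be chosen so that the two classes have disjoint supports and $\mathbb P_0(\mathbb R^d)$ is any prescribed rational in $(0,1)$.*

Disjoint supports make the ordinary Bayes classifier unique, with zero risk. Neither this property nor unequal class weights restricts $E$.

**Theorem 3.6.**

*(a) For each $d\ge4$, there is a polyhedral distribution on $\mathbb R^d$ for which the set of rational $\epsilon\in\mathcal I$ where uniqueness holds is $\Pi^0_2$-complete.*

*(b) There are a polyhedral distribution on $\mathbb R^4$ and a constant $\gamma>0$ with the following property. For each $\epsilon\in\mathcal I$, either all adversarial Bayes classifiers have $\mathbb P_0(A^\epsilon)=0$, or one of them has $\mathbb P_0(A^\epsilon)\ge\gamma$. No algorithm decides which case holds for a given rational $\epsilon$.*

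By (a), uniqueness remains undecidable with an oracle for the halting problem. By (b), the range of class-0 errors among optimal classifiers cannot even be approximated.

For absolutely continuous $\mathbb P$, the hinge loss is adversarially consistent for a distribution iff uniqueness holds [5, Theorem 2]. Theorems 3.5 and 3.6(a) therefore also describe the radii at which this loss is consistent.

Both theorems rest on the following construction.

**Theorem 3.7.** *Let $k\in\{1,2\}$. For every affine system in $\mathbb R^k$, there are a polyhedral distribution on $\mathbb R^{k+2}$ with disjoint class supports and a constant $\omega>0$ such that the following hold for all $\tau\in[0,1]$ and $\epsilon=1+\tau/1000$.*

*(i) Each 1-Lipschitz solution $u$ at $\tau$ gives an adversarial Bayes classifier with $\mathbb P_0(A^\epsilon)=\omega\int u$.*

*(ii) If some adversarial Bayes classifier has $\mathbb P_0(A^\epsilon)>0$, then there is a nonzero solution at $\tau$.*

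*Consequently, uniqueness fails at $\epsilon$ iff the system has a nonzero solution at $\tau$.*

The last sentence follows from Theorem 2.1, because $u=0$ is always a solution and any solution can be scaled to be 1-Lipschitz.

### Paper outline

Section 4 gives examples. Section 5 proves that the condition in Theorem 3.5 is necessary. Section 6 proves Theorem 3.7, and Section 7 uses it to complete Theorems 3.5 and 3.6. Section 8 discusses related works. Three auxiliary proofs appear in the appendix.

## 4. Examples

**Example 4.1** (Rational radii and Cantor sets). Enumerate the rationals in $\mathcal I$ as $q_0,q_1,\dots$ and take $O_m=\mathbb R\setminus\{q_m\}$. Theorem 3.5 gives a polyhedral distribution on $\mathbb R^4$ for which uniqueness holds at $\epsilon\in\mathcal I$ iff $\epsilon$ is irrational. Similarly, uniqueness can fail exactly on any Cantor set obtained by removing a computable sequence of open rational intervals from $\mathcal I$. Such a set can have zero or positive measure.

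**Example 4.2** (Infinitely many isolated radii in $\mathbb R^3$). Take $k=1$, $\Omega=(0,2)$ and $\Lambda=4$. The moves are $t/4$ on $(0,2)$, $4t$ on $(0,\frac12)$, and both $(t+1)/2$ and $(t+2)/2$ on $(1,2)$. Let
$$G=\big((\tfrac12,1)\times(-1,2)\big)\cup\{(t,\tau'):2\tau'<t<4\tau',\ t<2\},\qquad U=\bigcup_{m\ge0}4^{-m}(1,2).$$

Let $u$ be a nonzero solution at $\tau\in[0,1]$. Take a point of $\{u>0\}$ that is not a power of 2, and apply the second move until it exceeds $\frac12$. The result cannot lie in $(\frac12,1)$, so it lies in $(1,2)$. The last two moves then make $\{u>0\}$ dense in $(1,2)$, and the first makes it dense in $U$. Hence $(2\tau,4\tau)$ misses $U$, which forces $\tau\in\{0,1,\frac14,\frac1{16},\dots\}$.

Conversely, for these $\tau$ the function $u=\frac12\operatorname{dist}(\cdot,U^C)$ satisfies (S1) and (S2). A violation of (S3) would put $t$ within $2h<\operatorname{dist}(t,U^C)$ of $(2\tau,4\tau)\subset U^C$, which is impossible. Theorem 3.7 therefore gives a polyhedral distribution on $\mathbb R^3$ with
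$$\mathcal N(\mathbb P_0,\mathbb P_1)=\{1\}\cup\{1+4^{-m}/1000:m\ge0\}.$$
Thus Proposition 3.4 is already false in dimension three.

## 5. Uniqueness and differentiability—Proof of necessity in Theorem 3.5

Fix a polyhedral distribution on $\mathbb R^d$. In this section $X$ ranges over compact subsets of $\operatorname{supp}\mathbb P_1$.

For $\rho,r>0$ we have $|X^{\rho+r}|\le(1+r/\rho)^d|X^\rho|$. To see this, enlarge $X^\rho$ in one coordinate direction at a time. Each line in that direction meets the current set in intervals of length at least $2\rho$, and each interval grows by $2r$. So there is a constant $C$, computable from the distribution, such that
$$\mathbb P_0(X^{\rho+r})-\mathbb P_0(X^\rho)\le Cr\qquad(1\le\rho\le3,\ 0\le r\le1).\tag{5.1}$$

For $\epsilon\in\mathcal I$ and $\lambda\ge0$, define
$$\Gamma(\epsilon,\lambda)=\max_X\big[\mathbb P_1(X)-\lambda\mathbb P_0(X^{2\epsilon})\big].$$
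The sets $X$ form a compact space in the Hausdorff topology, with $\emptyset$ isolated. On this space $\mathbb P_1(X)$ is upper semicontinuous, and $\mathbb P_0(X^{2\epsilon})$ is continuous by (5.1). Hence the maximum is attained. It is convex in $\lambda$.

**Lemma 5.1.** *Uniqueness holds at $\epsilon\in\mathcal I$ iff $\Gamma(\epsilon,\cdot)$ is differentiable at $1$.*

*Proof.* Given $X$, the classifier $A=X^\epsilon$ has $A^{-\epsilon}\supset X$ and $A^\epsilon=X^{2\epsilon}$. Given $A$, let $X$ be the closure of $A^{-\epsilon}\cap\operatorname{supp}\mathbb P_1$. Then $\mathbb P_1(X)\ge\mathbb P_1(A^{-\epsilon})$. Also $X^{2\epsilon-r}\subset A^\epsilon$ for small $r>0$, so $\mathbb P_0(X^{2\epsilon})\le\mathbb P_0(A^\epsilon)$ by (5.1).

It follows that $\min R^\epsilon=\mathbb P_1(\mathbb R^d)-\Gamma(\epsilon,1)$. It also follows that the values of $\mathbb P_0(A^\epsilon)$ over adversarial Bayes classifiers are exactly the values of $\mathbb P_0(X^{2\epsilon})$ over maximizers at $\lambda=1$.

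For a maximizer at $\lambda$, the number $-\mathbb P_0(X^{2\epsilon})$ is a subgradient at $\lambda$. As $\lambda\to1$ from either side, a subsequence of maximizers converges to a maximizer at $1$, and their subgradients converge to the one-sided derivative. Both one-sided derivatives are therefore attained by maximizers at $1$. Now apply Theorem 2.1. ∎

**Lemma 5.2.** *The set $\mathcal N(\mathbb P_0,\mathbb P_1)$ is effectively $F_\sigma$.*

*Proof.* Let $\lambda\le2$, and take a rational grid of mesh $r\le1$. Replace $X$ by the part of $\operatorname{supp}\mathbb P_1$ in the closed grid cubes that meet $X$. By (5.1), this lowers the objective by at most $2Cr$. Only finitely many sets arise, each a finite union of rational polytopes. Thus $\Gamma$ can be computed to any precision at rational arguments. It is also $4C$-Lipschitz in $\epsilon$, again by (5.1).

By convexity,
$$\Delta_j(\epsilon)=j\big[\Gamma(\epsilon,1+\tfrac1j)+\Gamma(\epsilon,1-\tfrac1j)-2\Gamma(\epsilon,1)\big]$$
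decreases, as $j\to\infty$, to the difference of the one-sided derivatives at $1$. Each $\Delta_j$ is computable at rationals and has a known Lipschitz constant. Given $m$, we can therefore enumerate open rational intervals whose union $O_m$ meets $\mathcal I$ in
$$\{\epsilon:\Delta_j(\epsilon)<2^{-m}\text{ for some }j\}.$$
Lemma 5.1 gives $\mathcal N(\mathbb P_0,\mathbb P_1)=\bigcup_m(\mathcal I\setminus O_m)$. ∎

## 6. From affine systems to distributions—Proof of Theorem 3.7

The idea is as follows. Place two clusters of opposite classes at positions that differ by about $2\epsilon$ in all coordinates but one. Conflicts between them are then decided by a coordinatewise comparison in $\mathbb R^{d-1}$, and a classifier amounts to a monotone surface in that space. Where the two projected densities are equal, moving the surface does not change the risk.

Shearing a cluster in the remaining coordinate leaves its projection unchanged, but can make it interfere with a second pair of clusters. Optimality then forces one surface to lie above an affine image of the other. A finite network of such pairs will enforce (S2).

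### 6.1. Lower sets and charts

Let $n=k+1$ and $d=k+2$. Order points $z=(z_0,\dots,z_k)\in\mathbb R^n$ coordinatewise. We also write $z=(t,h)$, where
$$t_j=z_j-z_0\quad(1\le j\le k),\qquad h=\tfrac1n(z_0+\dots+z_k).$$
Adding $\mathbf 1=(1,\dots,1)$ to $z$ fixes $t$ and increases $h$ by one. Let $H=\{h<0\}$, and let $e_j$ denote the standard basis vectors.

A set $W$ is a *lower set* if $z'\le z\in W$ implies $z'\in W$. A *chart* is a rational affine bijection $\Psi$ of $\mathbb R^n$ such that the half-space $\Psi(H)$ has an outer normal in $[1,2]^n$, in the $z$-coordinates. We use two facts.

**(F1)** An open lower set other than $\emptyset$ and $\mathbb R^n$ has the form $\{h<v(t)\}$ with $v$ Lipschitz. Indeed, $z\in W$ implies $z'-\|z-z'\|\mathbf 1\in W$ for every $z'$. In particular, every open lower set has null boundary and is the interior of its closure.

**(F2)** If $\Psi$ is a chart and the Lipschitz constant of $u$ is small enough in terms of $\Psi$, then $\Psi(\{h<u(t)\})$ is a lower set. Indeed, decreasing a coordinate of $z$ decreases the $h$-component of $\Psi^{-1}z$ at a positive rate and moves its $t$-component at a bounded rate.

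For each move, define $L_i(t,h)=(T_it,h/\Lambda)$.

**Lemma 6.1.** *For each $i$, there is a finite sequence of charts from the identity to $L_i$ in which consecutive charts differ in at most one output coordinate $z_j$.*

See Appendix A.2 for a proof.

Fix these sequences, and let $K=\Omega\times(0,\kappa)$ in $(t,h)$-coordinates, with $\kappa>0$ rational. We may assume that
$$\Psi(K)\subset(-1,1)^n\quad\text{for all these charts.}\tag{6.1}$$
To arrange this, start with $\kappa=1$. Dilate $K$, the $D_i$, and the $t$-variable of $G$ by a small rational $\rho$, and conjugate the moves and charts by the dilation. A 1-Lipschitz solution $u$ becomes the 1-Lipschitz solution $\rho u(\cdot/\rho)$, and a solution $u$ of the new system gives the solution $u(\rho\,\cdot)$ of the old one. Only $\omega$ is affected.

### 6.2. The layout

A *layout* is a finite set of points of $\mathbb Z^d$, called *sites*, each assigned a class.

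A class-1 site $a$ and a class-0 site $b$ form a *contact* if one entry of $b-a$ is $\pm1$ and each other entry, in position $l$, equals $2\sigma_l$ with $\sigma_l=\pm1$. The exceptional position is the *free coordinate*, and the $\sigma_l$ are the *signs*. The $n$ non-free coordinates of each contact will carry the *labels* $0,\dots,k$, one each.

Two contacts at a common site form a *corner* if their free coordinates differ and the other $k$ coordinates have the same signs and labels in both. The label left over is the *label of the corner*.

**Lemma 6.2.** *Given a finite sequence of labels for each move, there is a layout with labeled contacts that has the following properties.*

- **(L1)** *Two sites of different classes either form a contact or are at distance at least $3$.*
- **(L2)** *At each site at most two free coordinates occur, each at most twice. Two contacts there with different free coordinates form a corner. Two with the same free coordinate differ in a sign.*
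- **(L3)** *The contacts are partitioned into a nonempty set called the* bus *and one* wire *for each move. Any two bus contacts are joined by a chain of corners within the bus.*
- **(L4)** *Each wire is a sequence $c_1,\dots,c_N$, and there are bus contacts $c_0,c_{N+1}$ such that all pairs $(c_p,c_{p+1})$ are corners. The last corner is at a class-0 site. The labels of the earlier corners at class-0 sites contain the given sequence as a subsequence.*

See Appendix A.3 for an explicit construction.

Apply the lemma to the sequences of coordinates changed in Lemma 6.1, and give each contact $c$ a chart $\Psi_c$. On the bus, $\Psi_c$ is the identity. Along wire $i$, run through the charts of Lemma 6.1, changing chart only at the corners selected by (L4). Thus $\Psi_{c_N}=L_i$. Write $H_c=\Psi_c(H)$ and $K_c=\Psi_c(K)$.

Next we define *arrows* $c\to c'$, each with a map $\Phi$ and an open set $V\subset K_{c'}$.

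- Each corner within the bus, and each corner in (L4) except the last, carries an arrow in both directions. The arrow $c\to c'$ has $\Phi=\Psi_{c'}\Psi_c^{-1}$ and $V=K_{c'}$.
- The last corner of wire $i$ carries the single arrow $c_N\to c_{N+1}$, with $\Phi$ the identity and $V=T_i(D_i)\times(0,\kappa)$.

At a corner with label $j$, the map $\Phi$ changes only $z_j$. At a class-1 site, $\Phi$ is the identity and $\Psi_c=\Psi_{c'}$. In all cases $V$ and $\Phi^{-1}(V)$ lie in $(-1,1)^n$.

### 6.3. The distribution

We work with unnormalized measures at radius $\epsilon=500+\tau/2$. Shrinking space by a factor of $500$ and normalizing gives the statement of the theorem.

Points near a site $a$ are written $540a+x$, with local coordinate $\|x\|<45$. For a contact $c$, define maps to $\mathbb R^n$ at its class-1 and class-0 sites by
$$\pi_c^1(x)=(\sigma_lx_l-40)_l,\qquad \pi_c^0(y)=(\sigma_ly_l+40)_l.$$
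Here $l$ runs over the non-free coordinates in the order of their labels.

By (L1), points near sites of different classes can conflict only if the sites form a contact. In that case their free coordinates differ by less than $630$, and each other coordinate differs by $1080+\sigma_l(y_l-x_l)$. Since $2\epsilon=1000+\tau$,
$$x\text{ conflicts with }y\iff\pi_c^0(y)\le\pi_c^1(x)+\tau\mathbf 1.\tag{6.2}$$

Let $Q=(-3,2)^n$, $Q^+=(-3,3)^n$, and $\hat G=\{(t,h):(t,-h)\in G\}$. Define
$$f_c=\begin{cases}3\cdot1_Q-1_{Q\cap\hat G}&c\text{ in the bus},\\ 3\cdot1_Q&\text{otherwise},\end{cases}\qquad g_c=3\cdot1_{K_c}+4\cdot1_{Q^+\setminus(H_c\cup K_c)}.$$
Each contact $c$ will *own* a measure $\mathbb P_1^c$ at its class-1 site and a measure $\mathbb P_0^c$ at its class-0 site. Their images under $\pi_c^1$ and $\pi_c^0$ will have densities $f_c$ and $g_c$. These measures have two kinds of parts.

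**Cells.** Consider an arrow $c\to c'$ at a corner with label $j$. At a class-1 site, $c$ owns Lebesgue measure on
$$\{x:\ \pi_c^1(x)\in Q,\quad \pi_{c'}^1(x)=\pi_c^1(x)-re_j\text{ for some }0<r<1\}.\tag{6.3}$$
At a class-0 site, $c'$ owns Lebesgue measure on
$$\{y:\ \pi_{c'}^0(y)\in V,\quad \pi_c^0(y)=\Phi^{-1}\pi_{c'}^0(y)+re_j\text{ for some }0<r<1\}.\tag{6.4}$$

The two projections at a corner agree outside entry $j$, and entry $j$ of each reads the free coordinate of the other. So the owner's projection and $r$ are volume-preserving affine coordinates on the cell. The cell therefore projects to density $1_Q$ or $1_V$.

**Fillers.** By (L2), a contact owns at most two cells at each of its sites. Subtracting their projected densities from $f_c$ or $g_c$ leaves a nonnegative function. Compose this function with the projection, and restrict the free coordinate to $(0,1)$. The contact owns the measure with this density as well.

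Set $\mathbb P_1=\sum_c\mathbb P_1^c$ and $\mathbb P_0=\sum_c\mathbb P_0^c$. This distribution is polyhedral, does not depend on $\tau$, and has disjoint class supports.

Write $f_c^\tau(z)=f_c(z-\tau\mathbf 1)$. Since $K_c\subset Q+\tau\mathbf 1\subset Q^+$, we have:

- **(D1)** $f_c^\tau\ge g_c$ on $H_c$, and $f_c^\tau\le g_c$ elsewhere.
- **(D2)** $f_c^\tau<g_c$ on $Q^+\setminus(H_c\cup K_c)$.
- **(D3)** On $K_c$, we have $f_c^\tau<g_c$ if $c$ is in the bus and $(t,\tau-h)\in G$. Otherwise $f_c^\tau=g_c$ there.

The next lemma rules out unintended interference at a site.

**Lemma 6.3.** *Take a point of a cell or filler. Let $c$ be a contact at its site that is not in the cell's corner, or is not the filler's owner, respectively. At a class-1 site, the point satisfies $\pi_c^1(x)+\tau\mathbf 1\in H_c$. At a class-0 site, it satisfies $\pi_c^0(y)\notin\overline{H_c}\cup K_c$.*

*Proof.* The projection of each contact vanishes on one edge of the cube $[-40,40]^d$. A cell lies within distance $4$ of the vertex shared by the two edges of its corner. A filler lies within distance $4$ of the midpoint of its owner's edge. By (L2), this vertex or midpoint is not on the edge of $c$.

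By (6.1), we can write $H_c=\{z:w\cdot(z-z^*)<0\}$ with $w\in[1,2]^n$ and $\|z^*\|\le1$. Recall that $n\le3$.

At a class-1 site, all entries of $z=\pi_c^1(x)+\tau\mathbf 1$ are at most $5$, and one is at most $-35$. Hence $w\cdot(z-z^*)\le24-34<0$.

At a class-0 site, all entries of $z=\pi_c^0(y)$ are at least $-4$, and one is at least $36$. Hence $z\notin K_c$ and $w\cdot(z-z^*)\ge35-20>0$. ∎

### 6.4. A bound on robust accuracy

Let $A$ be any classifier, with $X=A^{-\epsilon}$ and $Y=(A^C)^{-\epsilon}$. For each contact $c$, let $W_c$ be the set of $z$ that lie strictly below $\pi_c^1(x)+\tau\mathbf 1$ in every coordinate, for some $x\in X$ near the class-1 site of $c$. This is an open lower set different from $\mathbb R^n$. By its definition and (6.2), points near the two sites of $c$ satisfy
$$x\in X\Rightarrow\pi_c^1(x)+\tau\mathbf 1\in\overline{W_c},\qquad y\in Y\Rightarrow\pi_c^0(y)\notin W_c.\tag{6.5}$$
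Since $\partial W_c$ is null,
$$\mathbb P_1(X)+\mathbb P_0(Y)\le\sum_c\Big(\int_{W_c}f_c^\tau+\int_{W_c^C}g_c\Big)\le\sum_c\int\max(f_c^\tau,g_c).\tag{6.6}$$
Both parts of the theorem concern equality in (6.6). In both, an arrow $c\to c'$ corresponds to the inclusion
$$\Phi(W_c)\cap V\subset W_{c'}.\tag{6.7}$$

### 6.5. Solutions give classifiers—Proof of (i)

Let $u$ be a 1-Lipschitz solution. After multiplying it by a small constant that depends only on the system, we may assume that $u\le\kappa$ and that (F2) applies to every chart. In this subsection, define the lower sets by
$$W_c=\Psi_c(\{h<u(t)\}).$$
Then $H_c\subset W_c\subset\overline{H_c}\cup K_c$. By (D1), (D3) and (S3), these sets give equality in the second inequality of (6.6). They satisfy (6.7) for two-way arrows because $\Phi(W_c)=W_{c'}$. For the last arrow of wire $i$, (6.7) follows from (S2).

Say that a point $x$ near a class-1 site *passes* a contact $c$ at that site if $\pi_c^1(x)+\tau\mathbf 1\in W_c$. A point $y$ near a class-0 site passes $c$ if $\pi_c^0(y)\notin W_c$. Let $X$ and $Y$ consist of the points near class-1 and class-0 sites, respectively, that pass all contacts at their site. Then $X$ is open, and it has no conflict with $Y$ by (6.2).

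We claim that a point of a cell or filler that passes its owner passes every contact at its site. By Lemma 6.3, only the other contact of a cell's corner needs checking.

- In (6.3), the point passes $c'$ because $\pi_{c'}^1(x)\le\pi_c^1(x)$ and $W_{c'}=W_c$.
- In (6.4), suppose $\pi_c^0(y)\in W_c$. Then $\Phi^{-1}\pi_{c'}^0(y)\in W_c$, since $W_c$ is a lower set. By (6.7), $\pi_{c'}^0(y)\in W_{c'}$, so the point does not pass its owner.

Thus $\mathbb P_1(X)+\mathbb P_0(Y)$ equals the right side of (6.6). By (2.1), $A=X^\epsilon$ is an adversarial Bayes classifier. Also $\mathbb P_0((A^C)^{-\epsilon})=\mathbb P_0(Y)$, since otherwise $A$ would violate (6.6). Therefore
$$\mathbb P_0(A^\epsilon)=\sum_c\int_{W_c}g_c=3\sum_c\big|\Psi_c(\{0<h<u(t)\})\big|,$$
which is a fixed positive multiple of $\int u$. ∎

### 6.6. Classifiers give solutions—Proof of (ii)

Let $A$ be an adversarial Bayes classifier with $\mathbb P_0(A^\epsilon)>0$, and take $X,Y,W_c$ as in Section 6.4. Part (i) with $u=0$ shows that the bound (6.6) is attained, so equality holds for $A$. Consequently:

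- **(E1)** $\mathbb P_1^c$-almost every $x$ with $\pi_c^1(x)+\tau\mathbf 1\in W_c$ lies in $X$.
- **(E2)** $\mathbb P_0^c$-almost every $y$ with $\pi_c^0(y)\notin W_c$ lies in $Y$.
- **(E3)** $W_c\cap\{f_c^\tau<g_c\}$ is null.

**The arrows hold.** The left side of (6.7) is open. By (F1), it suffices to show that it lies in $\overline{W_{c'}}$.

At a class-1 site, apply (E1) and (6.5) to the cell (6.3). For almost every $(z,r)\in(W_c\cap V)\times(0,1)$, they give $z-re_j\in\overline{W_{c'}}$. Taking limits gives $W_c\cap V\subset\overline{W_{c'}}$.

At a class-0 site, suppose the inclusion fails. Then
$$\{(z,r):z\in V\setminus\overline{W_{c'}},\quad 0<r<1,\quad \Phi^{-1}z+re_j\in W_c\}$$
is open and nonempty. By (6.5), the corresponding points of the cell (6.4) are not in $Y$. This contradicts (E2) for their owner $c'$.

**All contacts carry the same function.** For a two-way arrow, (6.7) in both directions says that $\Psi_c^{-1}(W_c)\cap K=\Psi_{c'}^{-1}(W_{c'})\cap K$. By (L3) and (L4), the set
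$$U=\Psi_c^{-1}(W_c)\cap K$$
does not depend on $c$. It is nonempty, because (6.5), (E2), (E3) and (D2) give
$$0<\mathbb P_0(A^\epsilon)=\sum_c\int_{W_c}g_c=3\sum_c|\Psi_c(U)|.$$

Fix a bus contact $c$, and write $W_c=\{h<v(t)\}$ using (F1). Then $v\le0$ on $\partial\Omega$. Otherwise $W_c$ would contain a nonempty open set of points with $t$ just outside $\overline\Omega$ and $h>0$ small, contradicting (D2) and (E3). Hence
$$u=1_\Omega\cdot\min(\max(v,0),\kappa)$$
is Lipschitz, satisfies (S1), and has $U=\{0<h<u(t)\}$. In particular $u\ne0$.

**The function is a solution.** By (D3) and (E3), the open set $\{(t,h)\in U:(t,\tau-h)\in G\}$ is null, hence empty. This is (S3).

Finally, let $t\in D_i$ and $0<h<u(t)$. The point $L_i(t,h)=(T_it,h/\Lambda)$ lies in $W_{c_N}$ and in the set $V$ of the last arrow of wire $i$. By (6.7), it lies in $W_{c_{N+1}}\cap K=U$. So $h<\Lambda u(T_it)$, which proves (S2). ∎

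## 7. From Turing machines to affine systems—Proof of Theorems 3.5 and 3.6

Let $E=\bigcup_m([0,1]\setminus O_m)$ be effectively $F_\sigma$. Replacing $O_m$ by $O_0\cap\dots\cap O_m$, we may assume that these sets decrease.

**Proposition 7.1.** *There is an affine system in $\mathbb R^2$ that has a nonzero solution at $\tau\in[0,1]$ iff $\tau\in E$. For $\tau\notin O_0$, the solution can be chosen 1-Lipschitz, with $\int u$ bounded below by a positive constant independent of $\tau$.*

### 7.1. The system

Let $J\subset(0,1)$ be an open dyadic interval of length $4^{-N}$, with $N\ge1$. If its left endpoint has binary digits $j_1\dots j_{2N}$, its *code* is the word
$$j_{2N}\cdots j_1\ 2\ 0^{N-1}1.$$
Call $J$ *$m$-valid* if $N\ge m$ and all points at distance at most $3\cdot4^{-N}$ from $\overline J$ lie in $O_m$. By compactness, the enumeration of $O_m$ confirms this in finite time whenever it is true. If $m'\ge m$, every $m'$-valid interval is $m$-valid.

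We use a nondeterministic Turing machine with alphabet $\{0,1,2\}$. Its tape is finite. The machine can detect the ends of the tape and extend it, but never shortens it.

Started in the state *start*, with any tape of length $m$ and any head position, the machine measures $m$, guesses $J$, and waits for confirmation that $J$ is $m$-valid. It then enters the state *write*, with the code of $J$ on the tape from the head rightward. No instruction leads into *start* or out of *write*. We add one more state, *test*, which no instruction uses.

For a word $\alpha=\alpha_1\cdots\alpha_p$ over $\{0,1,2,3\}$, let
$$\phi_\alpha(x)=\sum_{i=1}^p\alpha_i4^{-i}+4^{-p}x,\qquad I_\alpha=\phi_\alpha((0,1)).$$
A *stack* is a word whose last digit, and no other, is $3$. The intervals of the stacks are disjoint, and their union is dense in $(0,1)$.

A configuration is a state together with two stacks $\alpha,\beta$. The first lists the tape to the left of the head, reading outward. The second lists the rest of the tape. The final digits $3$ mark the ends and do not count toward the tape length.

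Let $\Omega$ consist of one open unit square for each state, with local coordinates $(x,y)\in(0,1)^2$. The *box* of a configuration is $I_\alpha\times I_\beta$ in the square of its state. There are three kinds of moves.

1. **Machine moves.** An instruction changes the state and replaces prefixes $(\alpha,\beta)$ of the two stacks by prefixes $(\alpha',\beta')$. For example, extending the tape on the right replaces the prefix $3$ of the second stack by $03$. The corresponding move is
$$(\phi_\alpha(x),\phi_\beta(y))\mapsto(\phi_{\alpha'}(x),\phi_{\beta'}(y)).$$
It maps the box of each configuration to which the instruction applies onto the box of its successor. Its domain misses the boxes of all other configurations.

2. **Writing moves.** Within *write*, use $(x,\phi_j(y))\mapsto((x+j)/2,y)$ for $j=0,1$. From *write* to *test*, use $(x,\phi_2(y))\mapsto(x,y)$.

3. **Restarts.** From *write* and *test* to *start*, use $(x,y)\mapsto(\phi_3(x),y)$. From every other state to *start*, use $(x,y)\mapsto(x,y)$.

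If the second stack begins with the code of $J$, the writing moves carry the box into
$$J\times(4^{-N},2\cdot4^{-N})\quad\text{in the square of }\textit{test}.\tag{7.1}$$
All moves have positive diagonal linear parts. Choose a rational $\Lambda\ge1$ so that all diagonal entries are at least $1/\Lambda$. Finally, let
$$G=\{(x,y,\tau'):(x,y)\text{ is in the square of }\textit{test}\text{ and }|x-\tau'|<y\}.$$

### 7.2. Proof of Proposition 7.1

**Suppose $\tau\notin E$.** Then $\tau\in O_m$ for every $m$. If $u$ were a nonzero solution, the open set $\{u>0\}$ would meet the box of some configuration. After a restart, it would meet the box of a configuration in the state *start*, say with tape length $m$.

Since $O_m$ is open, there is an $m$-valid interval $J$ with $\tau\in\overline J$. Follow the run that guesses $J$, and then apply the writing moves. By (7.1), we reach a point of $\{u>0\}$ in the square of *test* with $|x-\tau|<4^{-N}<y$. This contradicts (S3).

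**Suppose $\tau\notin O_m$ for some $m$.** Let $B_0$ be the box of a configuration in the state *start* with tape length $m$. Let $\mathcal B$ be the smallest family that contains $B_0$ and contains $T_i(B)$ whenever $B\in\mathcal B$ and $B\subset D_i$. Every member is an open rectangle of one of two kinds:

1. It lies in the box of a configuration that the machine can reach from a start configuration with tape length at least $m$.
2. It is obtained by writing moves from a rectangle of the first kind in the state *write*.

To verify this by induction, only restarts need attention. Outside *write* and *test*, a restart preserves the tape, whose length is at least $m$. In those two states, the second side of the rectangle lies in the interval of a stack that still contains the block $0^{N-1}1$ of an $m$-valid code. A restart then produces a tape of length at least $N\ge m$.

This description also shows that each member of $\mathcal B$ is contained in, or disjoint from, each $D_i$. Define
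$$u(t)=\sup_{B\in\mathcal B}\operatorname{dist}(t,B^C).$$
This function is nonzero, is 1-Lipschitz, and satisfies (S1). If $t\in B\cap D_i$, then $T_i(B)\in\mathcal B$ and
$$\operatorname{dist}(T_it,T_i(B)^C)\ge\operatorname{dist}(t,B^C)/\Lambda.$$
This gives (S2).

For (S3), let $t=(x,y)$ be in the square of *test* and let $0<h<u(t)$. Some $B\in\mathcal B$ has $h<\operatorname{dist}(t,B^C)$. This rectangle lies in the set (7.1) for an $m$-valid $J$, so $h<4^{-N}$. Since $\tau\notin O_m$, we have $|x-\tau|>3\cdot4^{-N}$. Hence
$$|x-(\tau-h)|>2\cdot4^{-N}>y,$$
as required.

When $m=0$, the box $B_0$ is fixed, and $u\ge\operatorname{dist}(\cdot,B_0^C)$ gives the lower bound on $\int u$. ∎

### 7.3. Proof of the main theorems

*Proof of Theorem 3.5.* Necessity is Lemma 5.2. For $d=4$, sufficiency follows from Proposition 7.1 and Theorem 3.7, after the substitution $\epsilon=1+\tau/1000$.

For $d>4$, multiply both measures by the uniform measure on $[0,1]^{d-4}$. The new coordinates never prevent a conflict within the supports. In the definition of $\Gamma$, we can thus replace $X$ by the product of its projection to $\mathbb R^4$ with $[0,1]^{d-4}$. So $\Gamma$ is unchanged, and Lemma 5.1 gives the same set of radii.

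To prescribe the class weights, add a rational amount of mass of one class on a distant cube, and normalize. This changes $\Gamma$ only by an additive constant and a positive factor. Lemma 5.1 again applies. ∎

*Proof of Theorem 3.6.* (a) Let $S=\{i:\exists p\,\forall q\ \mathcal R(i,p,q)\}$ be a $\Sigma^0_2$-complete set of natural numbers, with $\mathcal R$ decidable. Put $\epsilon_i=1+2^{-i}/1000$.

The set $\{\epsilon_i:i\in S\}$ is effectively $F_\sigma$. Indeed, for the index $(i,p)$, enumerate intervals with union $\mathbb R\setminus\{\epsilon_i\}$, and add an interval around $\epsilon_i$ if some $q$ violates $\mathcal R(i,p,q)$.

Apply Theorem 3.5 to this set. Uniqueness holds at $\epsilon_i$ iff $i\notin S$, so the problem is $\Pi^0_2$-hard. It belongs to $\Pi^0_2$ by Lemma 5.2.

(b) Let every $O_m$ be the union of the intervals $2^{-i}(\frac34,\frac54)$ over those $i$ for which the $i$th Turing machine halts. Apply Proposition 7.1 and Theorem 3.7.

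If $\tau\in O_0$, all adversarial Bayes classifiers have $\mathbb P_0(A^\epsilon)=0$, by part (ii). Otherwise, part (i) gives one with $\mathbb P_0(A^\epsilon)\ge\gamma$, for a fixed $\gamma>0$. At $\tau=2^{-i}$, the first case holds iff the $i$th machine halts. ∎

## 8. Related works

The closest work is Frank's [4, 5], which supplies the notion of uniqueness, Theorem 2.1, the one-dimensional theory, and the questions studied here. The examples in [4] show failure of uniqueness at one radius, on a half-line, and at all radii. Bungert, García Trillos and Murray [3] show that minimizers are closed under unions and intersections, and that two-sided regularity at scale $\epsilon$ fails in the plane. Their example blocks one route to a higher-dimensional procedure, while Theorem 3.6 excludes every algorithm in dimension four. For small radii and nondegenerate densities, [6, 12] describe the location of minimizers in any dimension.

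The bound (6.6) is a form of the weak duality between adversarial risk and optimal transport in [2, 14]. The arrows are a continuous analogue of Picard and Queyranne's description of all minimum cuts as the closed sets of a residual graph [13]. Lemma 5.1 uses the standard envelope argument from convex analysis.

Encoding Turing machines by planar piecewise affine maps is due to Moore [11] and to Koiran, Cosnard and Garzon [9]. Questions about all orbits of piecewise affine maps on integers were shown to be $\Pi^0_2$-complete by Kurtz and Simon [10] and Ben-Amram [1]. Characterizing a family of invariants by a computability condition, as in Theorem 3.5, follows the example of Hochman and Meyerovitch [8]. The new step here is Theorem 3.7, which places such dynamics among the minimizers for an absolutely continuous distribution and uses the perturbation radius as the input.

Gourdeau, Lechner and Urner [7] prove uncomputability results for robust PAC learning. Their examples use countable domains and perturbation sets defined through proofs or Turing machines, whereas our perturbation set is the usual cube. Taşkesen, Shafieezadeh-Abadeh and Kuhn [15] prove #P-hardness for semi-discrete optimal transport when the dimension is part of the input.

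## 9. Conclusion

For polyhedral distributions in dimension at least four, the $\ell_\infty$ radii in $\mathcal I$ at which uniqueness fails can form any effectively $F_\sigma$ set, and no other set. Uniqueness is therefore undecidable, so a general method for computing equivalence classes must assume more than a simple exact description of the data.

Our examples have disconnected supports and rely on exact ties. Ties cannot be avoided: by Lemma 5.1 and convexity, uniqueness at a fixed radius holds for all but countably many reweightings of the two classes. We have not settled decidability in dimensions two and three, for the Euclidean norm, or for strictly positive densities.

## Appendix A. Deferred proofs

### A.1. Proof of Proposition 3.4

By [4, Theorem 3.5], each adversarial Bayes classifier on $\mathbb R$ is equivalent to a union of intervals whose endpoints are more than $2\epsilon$ apart. Equivalent classifiers have the same value of $\mathbb P_0(A^\epsilon)$ [4, Proposition 5.1].

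Only endpoints within distance $2$ of the convex hull of the support matter for $\epsilon\in\mathcal I$, and their number has a computable bound. Both $R^\epsilon(A)$ and $\mathbb P_0(A^\epsilon)$ are rational piecewise affine functions of $\epsilon$ and these endpoints. By Theorem 2.1, failure of uniqueness is therefore a first-order statement about linear inequalities over the reals. Quantifier elimination computes the set of such $\epsilon$ as a finite union of points and intervals. ∎

### A.2. Proof of Lemma 6.1

Consider the maps $(t,h)\mapsto(Tt,\lambda h)$, where $T$ is affine with positive determinant and $\lambda>0$. They form a path-connected group that preserves $H$ and in which rational elements are dense. Hence there are rational elements $g_0=\mathrm{id},g_1,\dots,g_p=L_i$ such that each $g=g_{m+1}g_m^{-1}$ is as close to the identity as we wish.

For $0\le j\le n$, set
$$g^{(j)}z=((gz)_0,\dots,(gz)_{j-1},z_j,\dots,z_k).$$
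These rational maps are also close to the identity. So they are invertible, and $g^{(j)}(H)$ has an outer normal close to $\frac32\mathbf 1$. Since $g_m(H)=H$, each $g^{(j)}g_m$ is a chart. As $j$ increases, these charts lead from $g_m$ to $g_{m+1}$, changing one output coordinate at a time. ∎

### A.3. Proof of Lemma 6.2

**A square grid.** To $(i,j)\in\mathbb Z^2$ associate the site
$$\begin{cases}(2i-j,\ i+2j,\ 0,\dots,0)\text{ of class 1}&\text{if }i+j\text{ is even},\\(2i-j,\ i+2j,\ 2,\dots,2)\text{ of class 0}&\text{if }i+j\text{ is odd}.\end{cases}$$
We have $(2i-j)^2+(i+2j)^2=5(i^2+j^2)$. So sites of different classes are at distance at most $2$ only if they are neighbors in $\mathbb Z^2$. Neighbors form a contact whose free coordinate is $1$ or $2$.

For such a contact, give the other of these two coordinates the label $0$, and give each coordinate $l\ge3$ the label $l-2$. Call this the *standard labeling*. At any site, perpendicular grid contacts form a corner with label $0$, and opposite ones differ in a sign. Thus every finite subset of the grid satisfies (L1) and (L2).

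**The bus and the wires.** Let $p$ be the number of moves and let $R$ be a large integer. Within $[-1,3(p+1)R]^2$, keep the two strips $\min(i,j)\le0$ and the $p$ staircases
$$i+j\in\{2qR,\ 2qR+1\},\qquad q=1,\dots,p.$$
Each staircase joins the two strips and turns at every site. Its wire is a long middle stretch, far from the strips, with both ends at class-0 sites. All other contacts form the bus.

The strips consist of unit squares glued along sides, so their contacts are connected by corners. A contact leaving a strip forms a corner with a contact along that strip. Every remaining bus contact is joined to such a contact along an end piece of a staircase. This proves (L3). The wires also contain arbitrarily many class-0 corners with label $0$.

**Corners with other labels.** In $\mathbb R^d$, put $v_1=2\cdot\mathbf 1-3e_1$ and $v_s=2\cdot\mathbf 1-e_s$ for $s\ge2$. Near one of its class-1 sites $a$, a staircase reads
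$$\dots,\quad a+v_2,\quad a,\quad a+v_1,\quad a',\quad a'+v_1,\quad\dots\qquad(a'=a+v_1-v_2).$$
To obtain the label $l-2$, where $l\ge3$, replace the site $a+v_1$ by the three sites
$$a+v_l,\qquad a+v_l-v_2,\qquad a'+v_l,$$
of classes $0,1,0$. They lie within distance $3$ of $a$.

On the modified staircase, any class-0 site minus any class-1 site has the form
$$\sum_sm_sv_s=2\cdot\mathbf 1-(3m_1,m_2,\dots,m_d),\qquad m_s\in\mathbb Z,\quad\sum_sm_s=1.$$
Its norm is at most $2$ only if all $m_s\ge0$, in which case it equals some $v_s$. It follows that the new sites are in contact only with their neighbors along the path.

The free coordinates along the path from $a+v_2$ to $a'+v_1$ are now
$$2,\ l,\ 2,\ 1,\ l,\ 1,$$
and all signs are positive. Use the standard labeling when the free coordinate is $1$ or $2$. For the first contact with free coordinate $l$, give coordinates $1,2$ the labels $0,l-2$. For the second, give them the labels $l-2,0$. All other labels are standard.

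Consecutive contacts then form corners, and the corner at the class-0 site $a+v_l$ has label $l-2$. For large $R$, we can make these modifications along each wire in the prescribed order, far from each other and from the rest of the layout, with unmodified stretches between them. This preserves (L1)–(L3) and gives (L4). ∎
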